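# Randomization tests for the average treatment effect under spread designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for randomization tests of a zero average treatment effect are usually derived one design at a time. This paper works with a single condition. Call a known design *spread* if any $k$ given units all miss a given arm with probability at most $e^K(1-q)^k$. We show that every spread design on $N$ units, whatever its dependence structure, admits a linear estimator with a Hoeffding-type error bound. For bounded outcomes the error is of order $(N^{-1/2}+K/N)/q$, and the estimator is exactly unbiased when $K=0$. Conversely, no estimator satisfies such a tail bound unless the design is spread. With covariate adjustment, studentization and a conservative threshold, the estimator yields a Fisher randomization test that is exact under the strong null hypothesis. Under an explicit leverage condition, this test is also valid in finite samples under the weak null hypothesis and detects effects of order $N^{-1/2}$. A second test, which uses auxiliary randomization, needs no such threshold. It applies to spread designs with fixed $q$ and $K=o(\sqrt N)$ that differ from complete randomization on $o(N)$ units. For bounded, nondegenerate outcomes and covariates, it is asymptotically valid and has the local power of the test based on Lin's estimator under complete randomization. This covers every rerandomized complete randomization with acceptance probability $\exp\{-o(\sqrt N)\}$, whatever the acceptance rule, and the order $\sqrt N$ is sharp.

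## 1. Fisher's randomization test in general experiments

The Fisher randomization test (FRT) is exact under the strong null hypothesis for every known design (Fisher, 1935). Its behavior under the weak null hypothesis of zero average effect depends on both the design and the statistic. Zhao and Ding (2021) showed that the robustly studentized estimator of Lin (2013) gives an asymptotically valid FRT under complete, cluster and stratified randomization and under Mahalanobis rerandomization. They conjectured that studentizing an efficient covariate-adjusted estimator works in general experiments. Behind this conjecture lies a more basic question: which property of a design makes inference on the average effect possible?

Existing answers start from a given estimator. Wu and Ding (2021) and Cohen and Fogarty (2022) calibrate randomization tests through its limiting distribution. Aronow and Samii (2017), Chang (2023) and Klosin and Roth (2026) study inverse probability weighting and its variance under conditions on the joint assignment probabilities. Harshaw et al. (2024) construct a design under which the Horvitz–Thompson estimator is sub-Gaussian. The theory of rerandomization mostly concerns specified balance criteria (Morgan and Rubin, 2012; Li and Ding, 2020; Wang and Li, 2022, 2024). Finite-sample guarantees under the weak null hypothesis are available for classical designs, with bounded outcomes (Sandoval et al., 2026; Freidling, 2026) or binary outcomes (Sudijono et al., 2026).

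We let the design determine the estimator. There is one obvious obstacle: if a large set of units misses an arm, its potential outcomes under that arm go unobserved. Our main result is that, for Hoeffding-type guarantees, this is the only obstacle. If the probability of missing an arm decays exponentially in the size of the set, then some weighting of the observed outcomes has a sub-Gaussian error, up to a remainder governed by $K$ (Theorem 1). The condition is also necessary (Theorem 2). It requires no independence, mixing, symmetry or small covariances, and it holds for designs under which the Horvitz–Thompson estimator is inconsistent. The weights lead to a covariate-adjusted FRT with finite-sample guarantees under a leverage condition (Theorem 3).

That test is conservative by a constant factor. We remove this loss for designs close to complete randomization. Data from a spread design determine, with small error, the arm totals that would have been observed under any nearby design (Theorem 4). Under moment conditions and a sharp bound on $K$, we can therefore reconstruct Lin's estimator from a completely randomized experiment that was never run, and recover the guarantees of Zhao and Ding (Theorem 5). We do not claim a normal limit or efficiency for every spread design.

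The closest formulation of our estimation problem is due to Chen et al. (2020). For a known joint law of a sample and a target set, they compute nearly minimax linear weights by semidefinite programming. Our results say when the error is small. Spread measures come from probabilistic combinatorics (Talagrand, 2010; Frankston et al., 2021), and Mossel et al. (2025) study them by Bayesian arguments. Our key inequality is a Gaussian relative of the selector process theorem of Park and Pham (2024). Its proof adapts an identity of Zadik (2026). The Supplementary Material contains all proofs.

Write $\|v\|_r$ for the unnormalized $\ell_r$ norm and $\|v\|=\|v\|_2$. For $A\subset\{1,\ldots,N\}$, let $v_A$ be the corresponding subvector and $1_A$ the indicator vector. Let $1_N$ be the vector of ones and $\Phi$ the standard normal distribution function.

## 2. Basic setup under a general design

### 2.1. Potential outcomes and Fisher's randomization test

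Unit $i=1,\ldots,N$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and covariates $x_i\in\mathbb R^J$, centered at zero. Collect them in the vectors $Y(1),Y(0)$ and the matrix $X$. The average treatment effect is $\tau=N^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$.

A design is the law $P$ of the assignment $Z\in\{0,1\}^N$. It is known to the analyzer and may depend on covariates, but not on outcomes. Arm $z$ is $D_z=\{i:Z_i=z\}$, and the observed outcome is $Y_i=Y_i(Z_i)$. The strong and weak null hypotheses are
$$
H_{0\mathrm F}:Y(1)=Y(0),\qquad H_{0\mathrm N}:\tau=0 .
$$
For a statistic $T$ and an independent copy $Z'$ of $Z$, the FRT reports
$$
p_{\rm FRT}=\Pr\{|T(Z',Y,X)|\ge |T(Z,Y,X)|\mid Z,Y\}.
$$
If $T$ involves an auxiliary random vector $W$, the test redraws the pair $(Z,W)$. In either case it is *exact* under $H_{0\mathrm F}$, meaning that $\Pr(p_{\rm FRT}\le\alpha)\le\alpha$ for all $\alpha$.

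Let $\gamma_z$ and $b_i(z)$ be the slope and residuals from the least squares fit of $Y_i(z)$ on $(1,x_i)$ over all $N$ units. Let $S^2_{b(z)}$ and $S^2_\xi$ be the finite-population variances of $b_i(z)$ and $b_i(1)-b_i(0)$.

### 2.2. Spread designs

**Definition 1.** Let $K\ge0$ and $0<q<1$. A random set $D\subset\{1,\ldots,N\}$ is *$(K,q)$-spread* if
$$
\Pr(A\cap D=\varnothing)\le e^K(1-q)^{|A|}\qquad\text{for every fixed set }A .
$$
A design is $(K,q)$-spread if both of its arms are.

For $K=0$ and $|A|=1$, this is the usual overlap condition. Definition 1 extends overlap from units to sets. In the combinatorial literature, the word would be applied to the complement of $D$.

**Proposition 1.**

(a) A sequential design is $(0,q)$-spread if every treatment probability, given the earlier assignments, lies in $[q,1-q]$.

(b) Complete and stratified randomization are $(0,q)$-spread if all treated proportions lie in $[q,1-q]$, whatever the stratum sizes.

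(c) If $EZ_i\in[c,1-c]$ for some $c>0$ and all $i$, and $Ee^{v^{\mathrm T}(Z-EZ)}\le e^{s^2\|v\|^2/2}$ for all $v$, then the design is $(0,1-e^{-c^2/(2s^2)})$-spread.

(d) A $(K,q)$-spread design on clusters of size at most $n$ is $(K,q/n)$-spread on the units.

(e) Mixtures of $(K,q)$-spread designs are $(K,q)$-spread. Conditioning on an event $\mathcal A$ adds at most $\log\{1/P(\mathcal A)\}$ to $K$. Choosing one of $M$ draws by any rule adds at most $\log M$.

The class thus contains biased coins, randomized minimization, matched pairs, permuted blocks and the Gram–Schmidt walk design of Harshaw et al. (2024), as well as their mixtures and rerandomized versions.

Standard estimators can fail in this class. Split the units into halves, with $N$ divisible by 6. Toss a fair coin to choose one half, then treat a random two thirds of it and a random third of the other half. The design is $(0,1/3)$-spread and treats each unit with probability $1/2$. If both potential outcomes equal the indicator of the first half, the Horvitz–Thompson estimator always equals $\pm1/3$, although $\tau=0$. Conditioning on the coin repairs this example. The next section shows that a repair exists even when there is no such structure to exploit.

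## 3. Finite-sample theory for testing $\tau=0$

### 3.1. Sub-Gaussian weights under every spread design

**Theorem 1.** Let $D=D(Z)$ be $(K,q)$-spread, and let $u(Z)\in[-1,1]^N$ be any vector of target weights. There are weights $a(Z)$ that vanish outside $D$, and a coupling of $Z$ with $G\sim\mathcal N(0,I_N)$, such that
$$
a(Z)-u(Z)=\frac{13}{q}\,E(G\mid Z)+\rho(Z),\qquad \|\rho(Z)\|_\infty\le1,\quad \|\rho(Z)\|_1\le \frac{2K}{q}, \tag{1}
$$
with probability one.

The weights do not depend on the outcomes, and $a^{\mathrm T}y$ uses only the coordinates of $y$ in $D$. When $K=0$, Jensen's inequality gives
$$
Ef(a-u)\le Ef(13G/q)\qquad\text{for every convex }f:\mathbb R^N\to\mathbb R .
$$
So $a^{\mathrm T}y-u^{\mathrm T}y$ has mean zero and is sub-Gaussian for every $y\in\mathbb R^N$, with constants free of $N$. For sub-Gaussian designs and $u=1_N$, such a comparison follows for the Horvitz–Thompson weights from van Handel (2025). Theorem 1 assumes no concentration of $Z$ around its mean.

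Apply Theorem 1 to each arm with $u=1_N$, and call the weights $a_1$ and $a_0$.

**Corollary 1.** Under a $(K,q)$-spread design, $\hat\tau=N^{-1}(a_1-a_0)^{\mathrm T}Y$ satisfies, for all potential outcomes and all $t>0$,
$$
\Pr\Big\{N|\hat\tau-\tau|>\sigma\sqrt{2t}\sum_{z=0,1}\|Y(z)\|+k\sum_{z=0,1}\|Y(z)\|_\infty\Big\}\le 2e^{-t}, \tag{2}
$$
with $\sigma=13/q$ and $k=2K/q$. If $K=0$, then $\hat\tau$ is unbiased.

**Remark 1.** The factor $1/q$ in (1) is optimal up to a square root of a logarithm. Suppose that $K=0$, $u=1_N$, $\Pr(i\in D)=q$, and (1) holds with $\sigma$ in place of $13/q$. Then
$$
(1-q)/\sigma=E\{G_i1(i\in D)\}\le q\{2\log(1/q)\}^{1/2}.
$$

### 3.2. Necessity of the spread condition

Let $\mathcal R(P)$ be the minimax mean absolute error for $\tau$ under $P$, over all estimators and all potential outcomes in $[-1,1]$.

**Theorem 2.**

(a) Suppose that some estimator, possibly nonlinear or randomized, satisfies (2) for all potential outcomes and all $t>0$, with constants $\sigma>0$ and $k\ge0$. Then the design is $(k/\sigma^2+\log4,\ 1-e^{-1/(2\sigma^2)})$-spread.

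(b) If $P$ is $(K,q)$-spread, then every event $\mathcal A$ of positive probability satisfies
$$
N\,\mathcal R\{P(\cdot\mid\mathcal A)\}\le q^{-1}\big[26\sqrt N+4K+4\log\{1/P(\mathcal A)\}\big].
$$
Conversely, if the left side is at most $C[\sqrt N+\log\{1/P(\mathcal A)\}]$ for every such event, then $P$ is $(\sqrt N,\,1-e^{-1/C})$-spread.

Corollary 1 and part (a) characterize the designs that admit Hoeffding-type bounds. Part (b) gives a second characterization that does not involve tails: the spread designs with $K=O(\sqrt N)$ are those for which root-$N$ estimation is stable under arbitrary rerandomization. A variance bound alone does not imply the spread condition, as pairwise independent designs with $O(N)$ assignments show.

### 3.3. Validity and power with covariate adjustment

Let $\tilde X=(1_N,X)$. Let $\hat\beta_z$ be the minimum-norm least squares coefficient of $Y$ on $\tilde X$ within arm $z$, and let $R_z^2$ be the residual sum of squares. Define
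$$
\hat\mu_z=N^{-1}\{1_N^{\mathrm T}\tilde X\hat\beta_z+a_z^{\mathrm T}(Y-\tilde X\hat\beta_z)\},\qquad
\hat\tau_{\mathrm S}=\hat\mu_1-\hat\mu_0,\qquad
t_{\mathrm S}=\frac{N|\hat\tau_{\mathrm S}|}{R_1+R_0},
$$
with $0/0=0$ and $c/0=\infty$ for $c>0$.

Inference on a mean requires some restriction on outlying units (Bahadur and Savage, 1956). Let $V_z$ be the span of $Y(z)$ and the columns of $\tilde X$, and define the maximal leverage
$$
\ell=\max_{z=0,1}\ \max_{v\in V_z\setminus\{0\}}\|v\|_\infty^2/\|v\|^2 .
$$
For $\alpha\in(0,1)$, put $d=J+2$ and
$$
c_\alpha=112\,q^{-3/2}\{d/2+\log(4/\alpha)\}^{1/2},\qquad
L=K^2+K+d\log(9/\sqrt q)+\log(4/\alpha).
$$

**Theorem 3.** Assume a $(K,q)$-spread design, and conduct the FRT with $T=t_{\mathrm S}1(t_{\mathrm S}>c_\alpha)$. The test is exact under $H_{0\mathrm F}$ for all outcomes. If $\ell\le q^2/(48L)$, then:

(a) under $H_{0\mathrm N}$, $\Pr(p_{\rm FRT}\le\alpha)\le\alpha$;

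(b) if $|\tau|>2c_\alpha(S_{b(1)}+S_{b(0)})/\sqrt N$, then $\Pr(p_{\rm FRT}\le\alpha)\ge1-\alpha$;

(c) the interval $\hat\tau_{\mathrm S}\pm c_\alpha(R_1+R_0)/N$ covers $\tau$ with probability at least $1-\alpha$.

These statements hold in finite samples and require no known range for the outcomes. For fixed $K,q,J$ and $\alpha$, the leverage condition holds eventually whenever $\ell\to0$. With bounded outcomes and covariates, nonsingular limiting covariate covariance, and residual variances bounded away from zero, $\ell=O(1/N)$. The condition then allows $K$ up to a small multiple of $\sqrt N$.

## 4. Asymptotic theory for designs near complete randomization

### 4.1. Reconstructing one experiment from another

Let $W\in\{0,1\}^N$ follow a second design, coupled with $Z$. The experiment uses $Z$, and the analyzer draws $W$ from its conditional law given $Z$. Treating the data as if they came from $W$ can distort an arm total by an amount of order $\|Z-W\|_1$. Suitable weights reduce this to roughly its square root.

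**Theorem 4.** Let the design of $Z$ be $(K,q)$-spread, let $2<r\le\infty$, and suppose that $E\|Z-W\|_1^2\le m^2$ with $1\le m\le N$. For $z=0,1$, there are weights $\tilde a_z(Z,W)$ that vanish outside $D_z$ such that, for all $y\in\mathbb R^N$,
$$
\Big\{E\Big(\tilde a_z^{\mathrm T}y-\sum_{i:W_i=z}y_i\Big)^2\Big\}^{1/2}
\le C\,\|y\|_r\Big\{m^{1/2-1/r}\sqrt{\log(eN/m)}+K^{1-1/r}\Big\}, \tag{3}
$$
where $C$ depends only on $r$ and $q$.

These weights amount to imputing the missing outcomes by ridge regression on a covariate matrix that depends only on $r$, the arm and the law of $(Z,W)$. One matrix serves all outcome vectors.

Put $\nu=(r-2)/(2r-2)$, with $\nu=1/2$ for $r=\infty$.

**Corollary 2.** Suppose that $q$ is fixed, $K=o(N^\nu)$ and $E\|Z-W\|_1=o(N)$. Then the left side of (3) is $o(\sqrt N)$, uniformly over $\|y\|_r\le N^{1/r}$. For complete randomization with arm proportions bounded away from zero, these conditions hold under a suitable coupling in both of the following cases:

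(a) $W$ is completely randomized, and $Z$ is any rerandomization of it with acceptance probability $\exp\{-o(N^\nu)\}$;

(b) $Z$ is completely randomized, and $W$ is any rerandomization of it with acceptance probability $\exp\{-o(N)\}$.

By (b), any first-order gain that such a rerandomization brings to the difference in means can also be obtained after a completely randomized experiment. We use direction (a) for testing.

### 4.2. Asymptotic validity and power for testing $\tau=0$

Let $W$ be completely randomized with arm sizes $N_z=Np_z$.

**Condition 1.** As $N\to\infty$, with $q$, $J$ and $r\in(2,\infty]$ fixed:

(i) $p_1$ has a limit in $(0,1)$, the design is $(K,q)$-spread with $K=o(N^\nu)$, and $E\|Z-W\|_1=o(N)$;

(ii) $Y(1)$, $Y(0)$ and the columns of $X$ have $\ell_r$ norm at most $c_0N^{1/r}$ for a constant $c_0$;

(iii) the smallest eigenvalue of $X^{\mathrm T}X/N$ and the sum $S^2_{b(1)}+S^2_{b(0)}$ are bounded away from zero.

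Let $\hat\gamma_z$ be the slope part of $\hat\beta_z$, and let $\bar x_W(z)$ be the covariate mean over $\{i:W_i=z\}$. Define
$$
\tilde\mu_z=\frac{\tilde a_z^{\mathrm T}Y}{N_z}-\bar x_W(z)^{\mathrm T}\hat\gamma_z,\qquad
\tilde\tau=\tilde\mu_1-\tilde\mu_0,\qquad
\widetilde{\rm se}^2=\frac{R_1^2}{N_1^2}+\frac{R_0^2}{N_0^2}.
$$
Let $\hat\tau_{\mathrm L}(W)$ be Lin's estimator computed from the unobserved experiment $W$. Its asymptotic variance, scaled by $N$, is
$$
v_{\mathrm L}=p_1^{-1}S^2_{b(1)}+p_0^{-1}S^2_{b(0)}-S^2_\xi .
$$

**Theorem 5.** Conduct the FRT with $T=\tilde\tau/\widetilde{\rm se}$, set to zero if $\widetilde{\rm se}=0$, by redrawing $(Z,W)$. The test is exact under $H_{0\mathrm F}$. Under Condition 1:

(a) $\sqrt N\{\tilde\tau-\hat\tau_{\mathrm L}(W)\}=o_P(1)$ and $N\widetilde{\rm se}^2=v_{\mathrm L}+S^2_\xi+o_P(1)$;

(b) the Kolmogorov distance between the randomization distribution of $T$ and $\mathcal N(0,1)$ is $o_P(1)$;

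(c) under $H_{0\mathrm N}$, $\limsup\Pr(p_{\rm FRT}\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$;

(d) if $\sqrt N\tau\to h\in\mathbb R$, $v_{\mathrm L}\to v>0$ and $S_\xi^2\to s^2$, then, with $\epsilon\sim\mathcal N(0,1)$,
$$
\Pr(p_{\rm FRT}\le\alpha)\to\Pr\big\{|h+\sqrt v\,\epsilon|\ge\Phi^{-1}(1-\alpha/2)\sqrt{v+s^2}\big\}.
$$

The limit in (d) is the local power, under complete randomization, of the test that Zhao and Ding (2021) recommend. Theorem 5 assumes no limit theorem for the actual design. An acceptance rule may be asymmetric or nonconvex, and it may use any number of covariates that are absent from $X$.

### 4.3. Sharpness of the condition on $K$

**Proposition 2.** Let $N$ be even, $2\le K\le N/2$ and $k=\lfloor K/2\rfloor$. Some rerandomization of balanced complete randomization has acceptance probability at least $e^{-K}$ and the following property. In any population, $Y(0)$ can be changed on $k$ units, by a vector of $\ell_r$ norm $N^{1/r}$, so that the law of the data is unchanged and $\sqrt N\tau$ increases by $(k/N^\nu)^{1-1/r}$. Consequently, if $K$ is of exact order $N^\nu$, no test under this design satisfies both (c) and (d) of Theorem 5 for all populations obeying Condition 1(ii)–(iii).

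The threshold is $N^{1/2}$ for bounded outcomes and $N^{1/3}$ under bounded fourth moments.

## 5. Discussion

Table 1 summarizes the guarantees.

**Table 1.** Inference on $\tau$ under spread designs.

| design | outcomes | guarantee |
|---|---|---|
| any spread design | arbitrary | error bound (2); unbiased if $K=0$ |
| any spread design | $\ell\le q^2/(48L)$ | FRT valid in finite samples under both null hypotheses; root-$N$ power |
| Condition 1(i) | Condition 1(ii)–(iii) | FRT exact under $H_{0\mathrm F}$, asymptotically valid under $H_{0\mathrm N}$; local power of Lin's statistic |

Theorem 1 concerns one random set at a time. It therefore also applies to survey samples, to experiments with several arms, and to exposure groups under interference, whenever the relevant set is spread. Because the target $u$ may depend on $Z$, it also covers totals over the treated units.

The results establish what is possible, and they are not yet practical recipes. The weights solve convex problems indexed by the possible assignments, and we prove no bound on the cost of computing them. The constant $c_\alpha$ is far too large for routine use. Theorem 5 retains only the precision gains that the analyzer's covariates explain. Computing the weights from simulated assignments, and finding the best constant for a given design, are natural next steps.

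# Supplementary Material

Section S1 collects standard facts and proves Proposition 1. Section S2 proves the results of Section 3, and Section S3 those of Section 4.

## S1. Notation and basic facts

Let $U$ be a random vector with finite support $\mathcal U\subset\mathbb R^N$, and let $G\sim\mathcal N(0,I_N)$. Define
$$
w(U)=\sup E(U^{\mathrm T}G),
$$
where the supremum is over all couplings. With $G$ independent of $U$ and $O_s=sU+G$, let $\mathrm{mmse}(s)=E\|U-E(U\mid O_s)\|^2$, and let $\mathcal I(s)$ be the mutual information between $U$ and $O_s$. We use five standard facts.

**(F1)** Kantorovich duality: $w(U)=\inf_\psi[E\psi(U)+E\max_{x\in\mathcal U}\{x^{\mathrm T}G-\psi(x)\}]$, over $\psi:\mathcal U\to\mathbb R$.

**(F2)** Guo et al. (2005): $\mathcal I(s)=\int_0^s t\,\mathrm{mmse}(t)\,dt$. By Tonelli's theorem,
$$
\int_0^\infty s^{-2}\mathcal I(s)\,ds=\int_0^\infty\mathrm{mmse}(s)\,ds .
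$$

**(F3)** The Donsker–Varadhan inequality: if $f$ is bounded and $Ee^{f(o,Z)}\le1$ for every fixed $o$, then $Ef(O,Z)$ is at most the mutual information between $O$ and $Z$.

**(F4)** Marton (1996): if $Q$ is a product measure on $\{0,1\}^N$, then any law $P$ can be coupled with $Q$ at expected Hamming distance at most $\{N\,\mathrm{KL}(P\|Q)/2\}^{1/2}$.

**(F5)** Hájek (1960): let $W$ be completely randomized with limiting proportions in $(0,1)$. If $\sum_ic_i=0$, $\max_i|c_i|=o(\sqrt N)$, and the variance of $N^{-1/2}\sum_iW_ic_i$ tends to $v<\infty$, then this sum converges in law to $\mathcal N(0,v)$. The case $v=0$ is Chebyshev's inequality.

Put $\kappa=(1-e^{-1})q$. The following lemma uses the expansion of Panconesi and Srinivasan (1997).

**Lemma S1.** If $D$ is $(K,q)$-spread and $\theta\in[0,1]^N$, then
$$
E\exp\Big(-\sum_{i\in D}\theta_i\Big)\le\exp\Big(K-\kappa\sum_i\theta_i\Big).
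$$

*Proof.* The left side equals $E\prod_i\{e^{-\theta_i}+(1-e^{-\theta_i})1(i\notin D)\}$. Expand the product. All coefficients are nonnegative, so Definition 1 bounds the expectation by $e^K\prod_i\{1-q(1-e^{-\theta_i})\}$. Finally, $1-e^{-\theta_i}\ge(1-e^{-1})\theta_i$. ∎

*Proof of Proposition 1.* Part (a) follows by successive conditioning.

For (b), in a stratum with $n$ units of which $n_z$ go to arm $z$, any $j$ given units miss that arm with probability at most $(1-n_z/n)^j$. Strata are independent.

For (c), missing an arm forces $1_A^{\mathrm T}(Z-EZ)$ to deviate by at least $c|A|$ in a fixed direction. Chernoff's bound gives probability at most $e^{-c^2|A|/(2s^2)}$.

For (d), $A$ meets at least $|A|/n$ clusters, and $(1-q)^{1/n}\le1-q/n$.

For (e), Definition 1 is preserved by averaging. Conditioning multiplies probabilities by at most $1/P(\mathcal A)$, and selection multiplies them by at most $M$. ∎

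## S2. Finite-sample inference under spread designs

### S2.1. Core lemmas

The first lemma adapts Zadik's (2026) identity between Gaussian width and integrated estimation error, with the penalty $\psi$ added to fix the law of $U$. Liu (2025) gives related bounds on $w(U)$ in terms of rate distortion.

**Lemma S2.** $\int_0^\infty\mathrm{mmse}(s)\,ds\le2w(U)$.

*Proof.* Fix $\psi$, take $G$ independent of $U$, and for $s\ge0$ set
$$
F(s)=\max_{x\in\mathcal U}\Big\{(x-U)^{\mathrm T}G-\frac s2\|x-U\|^2-\psi(x)\Big\}.
$$
Up to terms free of $x$, the objective is $x^{\mathrm T}O_s-s\|x\|^2/2-\psi(x)$. With a fixed rule for ties, the maximizer $\hat x_s$ is therefore a function of $O_s$. Hence $E\|\hat x_s-U\|^2\ge\mathrm{mmse}(s)$.

The function $F$ is continuous and piecewise linear. Its slope is $-\|\hat x_s-U\|^2/2$ at all but finitely many $s$, and $F(s)=-\psi(U)$ for all large $s$. Thus
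$$
F(0)+\psi(U)=\frac12\int_0^\infty\|\hat x_s-U\|^2\,ds .
$$
Take expectations and use $E(U^{\mathrm T}G)=0$ to get
$$
E\psi(U)+E\max_x\{x^{\mathrm T}G-\psi(x)\}\ge\frac12\int_0^\infty\mathrm{mmse}(s)\,ds .
$$
Now apply (F1). ∎

The second lemma is the key step. If $U$ vanishes on $D$, then an accurate estimate of $U$ reveals many units outside $D$. The spread condition makes each such unit cost a fixed amount of information. Write $n_x(t)=\#\{i:|x_i|>t\}$.

**Lemma S3.** Let $D=D(Z)$ be $(K,q)$-spread, let $U=U(Z)$ vanish on $D$, and put $k=K/\kappa$. Then
$$
E\int_0^\infty\{n_U(t)-k\}_+\,dt\le\frac8\kappa\,w(U).
$$

*Proof.* Take $G$ independent of $Z$ and fix $s>0$. Put
$$
\hat U=E(U\mid O_s),\qquad A=\{i:|\hat U_i|>1/s\},\qquad B=\{i:|U_i|>2/s\}.
$$
For each fixed set $A_0$, Lemma S1 with $\theta=1_{A_0}$ shows that
$$
f(A_0,Z)=(\kappa|A_0|-K-|A_0\cap D|)\,1(|A_0|>k)
$$
satisfies $Ee^{f(A_0,Z)}\le1$. The set $A$ is a function of $O_s$. The mutual information between $Z$ and $O_s$ equals $\mathcal I(s)$, because $U$ is a function of $Z$ and $O_s$ depends on $Z$ only through $U$. So (F3) gives
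$$
\kappa\,E(|A|-k)_+\le\mathcal I(s)+E|A\cap D| .
$$

The sets $A\cap D$ and $B\setminus A$ are disjoint, and $|\hat U_i-U_i|>1/s$ on both. Therefore
$$
E|A\cap D|+E|B\setminus A|\le s^2\,\mathrm{mmse}(s).
$$
Since $(|B|-k)_+\le(|A|-k)_++|B\setminus A|$ and $\kappa\le1$,
$$
\kappa\,E\{n_U(2/s)-k\}_+\le\mathcal I(s)+s^2\,\mathrm{mmse}(s).
$$
Divide by $s^2$, integrate over $s>0$, and substitute $t=2/s$ on the left. By (F2) and Lemma S2,
$$
\frac\kappa2\,E\int_0^\infty\{n_U(t)-k\}_+\,dt\le2\int_0^\infty\mathrm{mmse}(s)\,ds\le4w(U).\qquad∎
$$

### S2.2. Proofs of the main results

*Proof of Theorem 1.* Let $\Omega$ be the finite support of $Z$, and put $\sigma=13/q$ and $k=K/\kappa$. Then $\sigma\ge8/\kappa$ and $k\le2K/q$.

Let $\mathcal K$ be the set of functions $g:\Omega\to\mathbb R^N$ such that $g(Z)=E(G\mid Z)$ under some coupling. The couplings form a convex, weakly compact set. The map from a coupling to $g$ is linear, and it is continuous because $G$ has a fixed integrable law. So $\mathcal K$ is convex and compact. The set $\mathcal B$ of functions $\rho:\Omega\to\mathbb R^N$ with $\|\rho\|_\infty\le1$ and $\|\rho\|_1\le k$ at every point is also convex and compact.

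It suffices to find $g\in\mathcal K$ and $\rho\in\mathcal B$ such that $\sigma g_i(\omega)+\rho_i(\omega)=-u_i(\omega)$ whenever $i\notin D(\omega)$. Then $a=u+\sigma g+\rho$ has the required properties.

Suppose that there is no such pair. Apply strict separation in the coordinates $\{(\omega,i):i\notin D(\omega)\}$. This yields $U=U(Z)$, vanishing on $D$, such that
$$
E(-u^{\mathrm T}U)>\sigma\sup_{g\in\mathcal K}E(g^{\mathrm T}U)+\sup_{\rho\in\mathcal B}E(\rho^{\mathrm T}U).
$$
The first supremum equals $w(U)$, since any coupling of $(U,G)$ extends to one of $(Z,G)$. The second equals $E\int_0^\infty\min\{n_U(t),k\}\,dt$, attained by placing $\rho$ on the largest coordinates of $U$. The left side is at most $E\|U\|_1=E\int_0^\infty n_U(t)\,dt$. Hence
$$
E\int_0^\infty\{n_U(t)-k\}_+\,dt>\sigma w(U),
$$
which contradicts Lemma S3. ∎

*Proof of Corollary 1.* Write $a_z-1_N=\sigma g_z+\rho_z$ as in (1). Then
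$$
N(\hat\tau-\tau)=(a_1-1_N)^{\mathrm T}Y(1)-(a_0-1_N)^{\mathrm T}Y(0).
$$
Jensen's inequality gives $Ee^{g_z^{\mathrm T}v}\le e^{\|v\|^2/2}$ for all $v$. By Hölder's inequality, $g_1^{\mathrm T}Y(1)-g_0^{\mathrm T}Y(0)$ is then sub-Gaussian with variance proxy $(\|Y(1)\|+\|Y(0)\|)^2$. Also $|\rho_z^{\mathrm T}Y(z)|\le(2K/q)\|Y(z)\|_\infty$. Chernoff's bound gives (2). If $K=0$, then $\rho_z=0$, and $Eg_z=0$ gives unbiasedness. ∎

*Proof of Theorem 2.* Fix an arm $z$ and a set $A$ of size $n\ge1$. Consider the two populations with $Y(z)=\pm1_A$ and $Y(1-z)=0$. On $\mathcal A=\{A\cap D_z=\varnothing\}$, they produce the same data, while their values of $N\tau$ differ by $2n$.

(a) On $\mathcal A$, the error $N|\hat\tau-\tau|$ is at least $n$ under one of the two populations. If $n>k$, apply (2) to both and let $t$ increase to $(n-k)^2/(2\sigma^2n)$. This gives
$$
P(\mathcal A)\le4\exp\{-(n-k)^2/(2\sigma^2n)\}\le4\exp\{(2k-n)/(2\sigma^2)\}.
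$$
For $n\le k$, the last bound exceeds one.

(b) The upper bound follows from Proposition 1(e), the decomposition in the proof of Corollary 1, and $E|g_z^{\mathrm T}Y(z)|\le\sqrt N$. For the converse, if $P(\mathcal A)>0$, the two populations give $N\mathcal R\{P(\cdot\mid\mathcal A)\}\ge n$. So $P(\mathcal A)\le\exp(\sqrt N-n/C)$. ∎

*Proof of Theorem 3.* We first assume only that $\ell\le q/(3L)$, and construct an event $\mathcal E$ of probability at least $1-\alpha$ on which
$$
\|v\|\le4q^{-1/2}\|v_{D_z}\|\quad\text{for all }v\in V_z,\ z=0,1, \tag{S1}
$$
$$
N|\hat\tau_{\mathrm S}-\tau|\le c_\alpha(R_1+R_0). \tag{S2}
$$

For a unit vector $v\in V_z$, apply Lemma S1 with $\theta_i=v_i^2/\ell$ and Markov's inequality:
$$
\Pr(\|v_{D_z}\|^2\le q/4)\le\exp\{K+q/(4\ell)-\kappa/\ell\}\le\exp\{K-q/(3\ell)\}.
$$
The unit sphere of $V_z$ has a $(\sqrt q/4)$-net with at most $(9/\sqrt q)^d$ points. If $\|v_{D_z}\|>\sqrt q/2$ on the net, then $\|v_{D_z}\|\ge\sqrt q/4$ on the sphere. So (S1) fails for a given arm with probability at most $(9/\sqrt q)^de^{K-L}\le\alpha/4$.

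Let $\Pi_z$ be the projection onto $V_z$, and put $\eta=\{d/2+\log(4/\alpha)\}^{1/2}\ge1$. Jensen's inequality gives $E\exp(\|\Pi_zg_z\|^2/4)\le2^{d/2}$. So $\|\Pi_zg_z\|>2\eta$ has probability at most $\alpha/4$. Let $\mathcal E$ be the event that (S1) holds and $\|\Pi_zg_z\|\le2\eta$ for both arms.

Since $K\sqrt\ell\le1$, on $\mathcal E$ every $v\in V_z$ satisfies
$$
|(a_z-1_N)^{\mathrm T}v|\le\frac{26\eta+2K\sqrt\ell}{q}\|v\|\le\frac{28\eta}{q}\|v\|\le c_\alpha\|v_{D_z}\| .
$$
Take $v=Y(z)-\tilde X\hat\beta_z$. Then $(a_z-1_N)^{\mathrm T}v=N\hat\mu_z-\sum_iY_i(z)$ and $\|v_{D_z}\|=R_z$. This proves (S2), and hence part (c).

For (a), if $\tau=0$, then $T=0$ and $p_{\rm FRT}=1$ on $\mathcal E$.

For (b), note that $R_z\le\sqrt N S_{b(z)}$. So (S2) and the assumed size of $|\tau|$ give $t_{\mathrm S}>c_\alpha$ on $\mathcal E$. The randomization distribution is the sampling distribution for the population whose two potential outcome vectors both equal $Y$. Every vector in the span of $(\tilde X,Y)$ agrees on $D_z$ with a vector in $V_z$. By (S1), the leverage of this population is therefore at most $16\ell/q\le q/(3L)$ on $\mathcal E$. Its average effect is zero, so (S2) applied to it gives
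$$
p_{\rm FRT}\le\Pr\{t_{\mathrm S}(Z',Y,X)>c_\alpha\mid Y\}\le\alpha\quad\text{on }\mathcal E.\qquad∎
$$

## S3. Inference near complete randomization

*Proof of Theorem 4.* Fix $z$. Write $D=D_z$, $u_i=1(W_i=z)$ and $\beta=1-1/r>1/2$. Below, $C$ depends only on $r$ and $q$.

*Step 1: choice of weights.* We use a semidefinite relaxation, as in Chen et al. (2020). Let $\mathcal G$ be the convex compact set of positive semidefinite matrices whose diagonal has $\ell_{r/2}$ norm at most one. For $\Gamma\in\mathcal G$, put $\Sigma=\Gamma+N^{-2/r}I_N$ and
$$
\Psi(\Gamma)=E\min_a\,(a-u)^{\mathrm T}\Sigma(a-u),
$$
where $a$ ranges over vectors vanishing outside $D$. The unique minimizer is $a_D=\Sigma_{DD}^{-1}(\Sigma u)_D$, or $a=0$ if $D$ is empty. The function $\Psi$ is differentiable with gradient $M=E\{(a-u)(a-u)^{\mathrm T}\}$.

Let $\Gamma^*$ maximize $\Psi$ over $\mathcal G$, and let $\tilde a_z$ be the corresponding minimizer. If $\|y\|_r\le1$, then $yy^{\mathrm T}\in\mathcal G$. The first-order condition at $\Gamma^*$ gives
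$$
E\{(\tilde a_z-u)^{\mathrm T}y\}^2=y^{\mathrm T}My\le\operatorname{tr}(M\Gamma^*)\le\Psi(\Gamma^*).
$$

It remains to bound $\Psi(\Gamma^*)$. Write the $i$th row of $\Sigma^{1/2}$ as $s_i\phi_i^{\mathrm T}$, with $s_i>0$ and $\|\phi_i\|=1$. Then $\|s\|_r\le\sqrt2$. The distance from a vector to a subspace equals its largest inner product with a vector in the unit ball of the orthogonal complement. Hence $\Psi(\Gamma^*)=EH^2$, where
$$
H=\sup\Big\{\sum_iu_is_i\,\phi_i^{\mathrm T}\theta:\ \|\theta\|\le1,\ \phi_i^{\mathrm T}\theta=0\text{ for all }i\in D\Big\}.
$$

*Step 2: few coordinates can be large.* We use the perceptron covering argument of Zhang (2002). Let $1\le k\le N$ be an integer, let $\delta=k^{-1/2}$, and let $\|\theta\|\le1$. Start from $\theta'=0$. While some $i$ has $|\phi_i^{\mathrm T}(\theta-\theta')|>\delta$, add $\pm\delta\phi_i$ to $\theta'$, with the sign of that inner product. Each step lowers $\|\theta-\theta'\|^2$ by more than $\delta^2$, so the process stops within $k$ steps. The number of possible outputs is at most
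$$
\binom{2N+k}{k}\le e^{h_k},\qquad h_k=k\log(3eN/k).
$$

Let $\mathcal F_k$ be the nonrandom family of sets $\{i:|\phi_i^{\mathrm T}\theta'|>\delta\}$ generated by these outputs. It contains the empty set. Let $m_k$ be the largest size of a member of $\mathcal F_k$ that is disjoint from $D$. If $\theta$ is feasible for $H$, its set is disjoint from $D$ and contains every $i$ with $|\phi_i^{\mathrm T}\theta|>2\delta$. Thus
$$
\#\{i:|\phi_i^{\mathrm T}\theta|>2k^{-1/2}\}\le m_k .
$$
A union bound gives $\Pr(m_k\ge t)\le e^{h_k+K-qt}$. So $qm_k$ is stochastically dominated by $h_k+K$ plus a standard exponential variable. As $h_k>2$, this implies $(Em_k^2)^{1/2}\le(2h_k+K)/q$.

*Step 3: summing over scales.* For $|f|\le1$ and any integer $j_0\ge0$,
$$
|f|\le2^{1-j_0}+\sum_{j=1}^{j_0}2^{1-j}\,1(|f|>2^{1-j}).
$$
At most $\|Z-W\|_1$ indices contribute to $H$, and Hölder's inequality gives $\sum_{i\in A}s_i\le\sqrt2|A|^\beta$ for every $A$. If $4^{j_0}\le N$, it follows that
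$$
H\le\sqrt2\Big(2^{1-j_0}\|Z-W\|_1^\beta+\sum_{j=1}^{j_0}2^{1-j}m_{4^j}^\beta\Big).
$$
For $j\le j_0$, we have $h_{4^j}\le4^{j-j_0}(1+j_0-j)h_{4^{j_0}}$. Since $\beta>1/2$, the resulting series converges. Minkowski's and Jensen's inequalities give
$$
(EH^2)^{1/2}\le C\big\{2^{-j_0}(m^\beta+h_{4^{j_0}}^\beta)+K^\beta\big\},
$$
where only the $m^\beta$ term is needed if $j_0=0$.

Let $\lambda=\log(eN/m)\ge1$. If $m<\lambda$, take $j_0=0$ and use $m^\beta\le m^{\beta-1/2}\sqrt\lambda$. Otherwise choose $j_0$ with $4^{j_0}\le m/\lambda<4^{j_0+1}$. Then $2^{-j_0}\le2\sqrt{\lambda/m}$. Since $h_k$ increases on $[1,N]$,
$$
h_{4^{j_0}}\le(m/\lambda)\{\lambda+\log(3\lambda)\}\le3m .
$$
In both cases $(EH^2)^{1/2}\le C(m^{\beta-1/2}\sqrt\lambda+K^\beta)$, which proves (3). ∎

*Proof of Corollary 2.* Since $\|Z-W\|_1\le N$, we may take $m=o(N)$. For $\|y\|_r\le N^{1/r}$, the right side of (3), divided by $\sqrt N$, is at most
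$$
C\big\{(m/N)^{1/2-1/r}\sqrt{\log(eN/m)}+(K/N^\nu)^{1-1/r}\big\}\to0 .
$$

In cases (a) and (b), Proposition 1 gives the spread condition. For the coupling, let $Q$ assign units independently with probability $N_1/N$. Under $Q$, the treated count equals its mode $N_1$ with probability at least $1/(N+1)$. A rerandomization with acceptance probability $e^{-K'}$ therefore has relative entropy at most $K'+\log(N+1)$ with respect to $Q$. Complete randomization is the case $K'=0$. By (F4), both are within expected distance $o(N)$ of $Q$ when $K'=o(N)$. Glue the two couplings. ∎

*Proof of Theorem 5.* Let $y,y'$ be fixed vectors with $\ell_r$ norm $O(N^{1/r})$. We claim that
$$
N^{-1}\sum_{i\in D_z}y_iy_i'=p_zN^{-1}\sum_iy_iy_i'+o_P(1). \tag{S3}
$$
By Hölder's inequality, replacing $Z$ by $W$ changes the left side by $O\{(\|Z-W\|_1/N)^{1-2/r}\}=o_P(1)$. Under $W$, the left side has the stated mean, and its variance is
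$$
O(N^{-2}\|y\|_\infty^2\|y'\|^2)=O(N^{2/r-1})=o(1).
$$
This proves (S3).

Apply (S3) to $1_N$, $Y(z)$ and the columns of $X$. With Condition 1(ii)–(iii), this gives $\hat\gamma_z-\gamma_z=o_P(1)$ and $R_z^2/N_z-S^2_{b(z)}=o_P(1)$. The claim about $\widetilde{\rm se}$ follows.

We have $\tilde a_z^{\mathrm T}Y=\tilde a_z^{\mathrm T}Y(z)$ and $\bar x_W(z)=O_P(N^{-1/2})$. Corollary 2 therefore yields
$$
\sqrt N(\tilde\tau-\tau)=N^{-1/2}\sum_iW_i\{b_i(1)/p_1+b_i(0)/p_0\}+o_P(1). \tag{S4}
$$
The same calculation with $Z=W$ gives the same expansion for $\hat\tau_{\mathrm L}(W)$. This proves (a).

The leading term in (S4) has variance $v_{\mathrm L}$, and $\max_i|b_i(z)|=O(N^{1/r})$. Consider any subsequence along which $v_{\mathrm L}\to v$ and $S_\xi^2\to s^2$. Condition 1(iii) gives $v+s^2>0$, so (F5) implies
$$
(\tilde\tau-\tau)/\widetilde{\rm se}\rightsquigarrow\mathcal N\{0,\,v/(v+s^2)\}. \tag{S5}
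$$

For (b), fix $c>0$. Let $\mathcal Y_N$ contain the vectors $y$ with $\|y\|_r\le2c_0N^{1/r}$ whose residual sum of squares on $\tilde X$ is at least $cN$. For any sequence $y\in\mathcal Y_N$, the populations $Y(1)=Y(0)=y$ satisfy Condition 1 with $\tau=S_\xi=0$. By (S5), the law of $T$ converges to $\mathcal N(0,1)$ in Kolmogorov distance. The sequence was arbitrary, so the convergence is uniform over $\mathcal Y_N$.

The observed $Y$ always satisfies the norm bound, and its residual sum of squares on $\tilde X$ is at least $R_1^2+R_0^2$. For small enough $c$, it therefore lies in $\mathcal Y_N$ with probability tending to one. This proves (b), and shows that
$$
p_{\rm FRT}=2\Phi(-|T|)+o_P(1).
$$
Parts (c) and (d) now follow from (S5) and part (a). ∎

*Proof of Proposition 2.* Accept an assignment if and only if units $1,\ldots,k$ are all treated. Since $k\le N/4$, the acceptance probability is
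$$
\prod_{j=0}^{k-1}\frac{N/2-j}{N-j}\ge3^{-k}\ge e^{-K}.
$$
Subtract $(N/k)^{1/r}$ from $Y_i(0)$ for $i\le k$. These outcomes are never observed. The change has $\ell_r$ norm $N^{1/r}$, and it raises $\sqrt N\tau$ by $\sqrt N(k/N)^{1-1/r}=(k/N^\nu)^{1-1/r}$.

Now let $K$ be of exact order $N^\nu$, and start from populations that satisfy $H_{0\mathrm F}$ and Condition 1(ii)–(iii). The change has squared Euclidean norm $N(k/N)^{1-2/r}=o(N)$. Along a subsequence, the modified populations therefore have $h>0$, $v>0$ and $s=0$. Part (d) of Theorem 5 would give them limiting power strictly above $\alpha$. Their data have the same law as the data from the original populations, for which part (c) bounds the limiting rejection probability by $\alpha$. ∎
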